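# NEARLY OPTIMAL CONSERVATIVE POST-ELECTION AUDITS

Claude

*Autonomous unpublished manuscript*

A post-election audit must decide, from hand counts of a random sample of precincts, whether counting error could have produced the reported margin. Stark (2008a) gave a conservative test for simple and stratified samples, based on the largest observed error and on prior bounds for the error in each precinct. Under the same assumptions, this paper constructs a conservative $P$-value that uses all the observed errors and needs no search over ways to divide the margin among strata.

The new $P$-value is nearly optimal sample by sample. Suppose that no observed error exceeds the smallest bound in its stratum and that the sampling fractions are at most $1/2$. Then it exceeds every conservative $P$-value that is a monotone function of the sorted errors by at most a factor
$$\left(2+\frac{\log(1/P)}{1+D}\right)^{O(1+D)},$$
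where $D$ counts the distinct nonzero errors found, stratum by stratum. This factor does not depend on the number of precincts, the number of strata, the sample size or the margin. No conservative $P$-value can improve it, apart from the constant in the exponent. A similar bound compares the resulting sequential audit with audits that need not be monotone and that allocate their samples adaptively.

**1. Introduction.** An audit can be safe and still be wasteful. A rule that always orders a full recount never confirms a wrong outcome. The statistical problem is to keep that protection while using as much as possible of the evidence in a partial count.

Stark (2008a) tests the hypothesis that the total overstatement of the margin is at least the margin itself. His Claim 1 gives the worst-case tail probability of the largest weighted error in a simple random sample. His Claims 2 and 3 extend the test conservatively to stratified samples. He notes that the test is not optimal, and lists the statistic and the treatment of strata among the things to improve. Stark (2008b) sharpened the measure of error. Higgins, Rivest and Stark (2011) found the exact stratified $P$-value of the largest error by solving a knapsack problem. With that statistic, one badly miscounted precinct can force a full recount however good the rest of the sample is.

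Later methods use all the errors, usually through betting martingales [Stark (2023), Waudby-Smith and Ramdas (2024)]. They handle strata by maximizing a combined $P$-value over the ways to divide the margin [Ottoboni et al. (2018), Spertus, Sridhar and Stark (2024)]. For a single stratum, Martinez-Taboada and Ramdas (2026) attain asymptotic Gaussian efficiency.

The closest finite-sample optimality result I know is that of Shekhar and Ramdas (2026). They treat one stratum whose values lie in a known finite set $\Sigma$. Their procedure pays a factor $(N+1)^{2(|\Sigma|+1)}$ in the significance level, where $N$ is the population size. Their lower bound matches up to constants when $\log(1/\alpha)\gg|\Sigma|\log N$.

The guarantee proved here allows any number of strata, unequal error bounds and real-valued errors, and it has no factor that grows with $N$. The competing test may even be tailored to the sample that happens to be drawn. Section 3 states this guarantee and shows that its form is sharp. Section 4 treats sequential audits.

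Several ingredients come from earlier work.

- For strata in which no error is found, the test uses a modified Lagrangian form of the knapsack bound of Higgins, Rivest and Stark (2011).
- For the other strata it uses order sampling [Rosén (1997)] as an auxiliary device. Its exponential inclusion probabilities resemble those of Aslam, Popa and Rivest (2008).
- Ming et al. (2026) showed that, for independent observations, a bet can be optimized after seeing the data at no cost. Claim 1 is a counterpart for stratified sampling without replacement, proved by coupling.
- The convex program in Appendix A.2 extends the rate function and duality of Shekhar and Ramdas (2026).
- Bounding a monotone $P$-value by the chance of a uniformly better sample follows the reasoning of Buehler (1957).

**2. Assumptions and notation.** The $N\ge2$ precincts are divided into $C$ strata. Table 1 lists the notation. We assume the following.

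1. Precinct $p$ has a fixed error $e_p\le u_p$, where the bound $u_p\ge0$ is known. A hand count reveals $e_p$.
2. The reported outcome is correct if $E=\sum_p e_p$ is less than the margin $M$. The null hypothesis is $E\ge M$.
3. Independent simple random samples are drawn from the strata.

Errors may be negative. The results also hold if the errors are known to be nonnegative, or if errors and bounds are integers, because the proofs build null populations only from observed errors, zeros and bounds.

TABLE 1. *Notation*

| Symbol | Meaning |
|---|---|
| $\mathcal N_c,\ N_c$ | stratum $c$ and its size |
| $S_c,\ n_c,\ k_c$ | its sample, the sample size, and $N_c-n_c$ |
| $V_c(d)$ | sum of the $d$ largest bounds in stratum $c$ |
| $\ell_c(d)$ | $\log\left[\binom{N_c}{n_c}\big/\binom{N_c-d}{n_c}\right]$, for $0\le d\le k_c$ |
| $R$ | number of sampled precincts with $e_p\ne0$ |
| $D$ | number of distinct pairs (stratum, error) among those precincts |
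| $\Delta$ | one plus the number of strata containing such a precinct |
| $\gamma$ | largest $N_c/k_c$ among strata with $k_c>0$, or 1 if there are none |

A stratum is *clean* if every error in its sample is zero, and *discrepant* otherwise. Note that $\Delta\le1+D\le1+R$, and that $\gamma\le2$ if no sampling fraction exceeds $1/2$.

A $P$-value $P'$ is *conservative* if $\mathbb P\{P'\le\alpha\}\le\alpha$ for all $\alpha\ge0$ whenever $e\le u$ and $E\ge M$. It is *monotone* if it is a nondecreasing function of the sorted lists of errors observed in the strata. It may depend in any way on the bounds, the margin and the design. Examples are the $P$-values of Stark (2008a) and of Higgins, Rivest and Stark (2011) with weights that are common within strata, and the exact $P$-value of any positively weighted sum of the stratum sample totals.

The optimality results use one more condition. Validity does not need it.

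**(A)** In each stratum, no observed error exceeds the smallest bound in that stratum.

Condition (A) is automatic if the bounds are constant within strata. Section 6.1 explains what holds without it. Throughout, $K$ denotes an absolute constant that may change from line to line.

**3. Testing the reported outcome.**

3.1. *The $P$-value.* Let $(\xi_p)$ be independent standard exponential variables. For $b\ge0$ and a discrepant stratum $c$, put $A_c=\max_{p\in S_c}(be_p+\xi_p)$ and
$$g_c(b)=\binom{N_c}{n_c}\,\mathbb E_\xi\exp\Big\{-b\sum_{p\in S_c}e_p-\sum_{p\in\mathcal N_c\setminus S_c}\max(A_c,bu_p)\Big\}.\tag{1}$$
This is a one-dimensional integral that involves only known quantities. For $0<\varepsilon<1$, define
$$G_c(b,\varepsilon)=\begin{cases}\displaystyle\min_{d=0,\dots,k_c}\exp\{(1-\varepsilon)\ell_c(d)-bV_c(d)\},&c\text{ clean},\\[2mm] \varepsilon\,g_c(b),&c\text{ discrepant}.\end{cases}\tag{2}$$
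Finally, let
$$P_\varepsilon=\inf_{b\ge0}\frac{e^{-bM}}{\prod_cG_c(b,\varepsilon)},\qquad P=\min\Big\{1,\ \inf_{\varepsilon\in\{1/2,\,1/4,\,\dots\}}\frac{P_\varepsilon}{\varepsilon}\Big\},\qquad L=\log\frac1P.\tag{3}$$

CLAIM 1. *For all bounds, strata and sample sizes, $P$ is conservative.*

Appendix A.1 gives the proof. Any $b$, and any $\varepsilon$ in the list, can be chosen after seeing the data to give a conservative upper bound on $P$.

Each $\log G_c$ is concave in $b$. For a clean stratum it is a minimum of affine functions. For a discrepant stratum the integrand in (1) is jointly log-concave in $(b,\xi)$, and marginals of log-concave functions are log-concave [Prékopa (1973)]. So finding $P_\varepsilon$ is a concave problem in one variable, however many strata there are.

Suppose that every bound in stratum $c$ equals $u$. Put $v_p=e^{b(u-e_p)}-1$. For $k_c>0$, integrating (1) by parts gives
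$$g_c(b)=\binom{N_c}{n_c}e^{-bN_cu}\int_0^1k_c(1-s)^{k_c-1}\prod_{p\in S_c}(v_p+s)\,ds=e^{-bN_cu}\sum_{j=0}^{n_c}\frac{\binom{N_c}{j}}{\binom{n_c}{j}}\operatorname{sym}_j(v),\tag{4}$$
where $\operatorname{sym}_j$ is the $j$th elementary symmetric polynomial.

3.2. *How much could another test gain?* The main result is the following.

CLAIM 2. *There is an absolute constant $K$ such that, for every sample that satisfies (A) and has $P>0$, and every monotone conservative $P$-value $P'$,*
$$\frac P{P'}\le\left[\gamma\left(2+\frac L{1+D}\right)\right]^{K(1+D)}.\tag{5}$$
*Moreover, however many distinct errors the sample contains,*
$$\log\frac P{P'}\le K\left(\sqrt{\Delta L}\,\log N+\Delta\log^2N\right).\tag{6}$$

The proof occupies Appendices A.2–A.4. For bounded $\gamma$, (5) implies
$$\log(1/P)\ge(1-o(1))\log(1/P')\qquad\text{as}\qquad\frac{\log(1/P')}{1+D}\to\infty,$$
uniformly over contests, designs, samples and competitors. Clean strata do not add to $D$, so a sample spread thinly over many counties incurs no loss that grows with their number.

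The form of (5) cannot be improved.

CLAIM 3. *Let $D\ge1$ and $M\ge8D$ be integers. There is a design with margin $M$, equal bounds and $\gamma=2$ that has the following property. For every conservative $P$-value $\widetilde P$, there are a sample with $D$ nonzero errors, in different strata, and a monotone conservative $P'$ for which*
$$\frac{\widetilde P}{P'}\ge\left[\gamma\left(2+\frac{\log(1/\widetilde P)}{1+D}\right)\right]^{(1+D)/10}.$$

See Appendix A.5.

**4. Assembling the audit.** Write $\mathbf n=(n_1,\dots,n_C)$.

1. Choose $\alpha$ and weights $\beta(\mathbf n)\ge0$ with $\sum_{\mathbf n}\beta(\mathbf n)\le1$. For a fixed schedule of stages, give stage $s$ the weight $1/[s(s+1)]$. To allow any allocation, take $\beta(\mathbf n)=\prod_c[(n_c+1)(n_c+2)]^{-1}$.
2. Put the precincts of each stratum in random order, independently across strata.
3. Count more precincts, following these orders, and compute $P$.
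4. If $P\le\alpha\beta(\mathbf n)$, confirm the outcome. Otherwise return to step 3. If every precinct has been counted, report the result of the hand count.

Define a *competing audit* as one that draws uniformly without replacement within strata. It may choose strata, stop and decide by any rule, possibly randomized, that depends on the sequence of strata and errors seen so far. It need not be monotone. If the bounds are constant within strata, every audit takes this form once the precincts are randomly relabeled within strata.

CLAIM 4. *If $E\ge M$, the procedure above confirms in step 4 by the rule $P\le\alpha\beta(\mathbf n)$ with probability at most $\alpha$.*

*Suppose that a competing audit confirms with probability at most $\alpha'$ whenever $E\ge M$. Then, for every error vector and every $\delta>0$, the chance is at most $\delta$ that it confirms on a sample that satisfies (A) and has*
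$$\beta(\mathbf n)P>\frac{\alpha'}{\delta}\,\Psi,\qquad\text{where }\Psi=\left[\gamma\left(2+\frac{L+R}{1+D}\right)\right]^{K(1+D)}.\tag{7}$$

Appendix A.6 contains the proof. Thus, under (A) and outside an event of probability $\delta$, the new rule confirms on the sample on which the competitor confirms, provided $\alpha'\le\alpha\delta\beta(\mathbf n)^2/\Psi$. This comparison covers betting tests based on the observed errors, including those that select strata adaptively.

**5. An example.** A contest has 100 counties of 50 precincts each. Every bound is 1, in suitable units, and $M=250$. Two precincts are drawn from each county. One of the 200 has error 1 and the others have error 0.

The largest error attains its bound. The $P$-values based on the largest error therefore equal 1, and stay at 1 as the sample grows.

For the new test take $\varepsilon=1/4$ and $b=0.0306$. We have $\ell_c(d)\ge d\log(50/48)$ and $b<\frac34\log(50/48)$, so $G_c=1$ in the 99 clean counties. In the remaining county, (4) gives
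$$g_c(b)=e^{-1.53}\{1+25(e^{0.0306}-1)\}>0.384.$$
Hence $P\le16e^{-7.65}/0.384<0.02$.

**6. Discussion.**

6.1. *Very small precincts.* Condition (A) can fail if a stratum contains very small precincts. Let $t_c$ be the largest error observed in stratum $c$, or 0 if the stratum is clean, and put
$$M^+=M+\sum_c\sum_{p\in\mathcal N_c}(t_c-u_p)_+.$$
Claim 2 then holds without (A) if $P$ is computed at $M^+$, while $P'$ still refers to $M$.

To see this, apply Lemmas 1 and 3 of the Appendix with bounds $\max(u_p,t_c)$ and margin $M^+$. Truncate the resulting error vector at $u$. Its total remains at least $M$, and its samples can only improve. Returning to the original bounds can only decrease $P$.

6.2. *What is not claimed.* The constant $K$ has not been optimized, and the value the proofs give is too large for (5) to be numerically informative at conventional significance levels. The formula for $P$ and its validity involve no unspecified constant.

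The new $P$-value is not the smallest on every sample, and Claim 3 shows that no $P$-value is. In particular, if no errors are found, the knapsack $P$-value is exact. Twice the minimum of the two is conservative and still satisfies Claim 2. Finally, the comparisons do not cover tests that use which precincts were drawn from a stratum with unequal bounds.

**7. Conclusions.** Prior bounds on precinct errors suffice for a conservative stratified test that uses all the observed errors. The test comes within an explicit factor of the best monotone test for the sample at hand. That factor is governed by the discrepancies the audit finds rather than by the size of the contest, and its form is unavoidable.

## APPENDIX

Within a single stratum we drop the subscript $c$ from $S,n,k,A,V$ and $\ell$.

**A.1. Proof of Claim 1.** Fix $\varepsilon$, and fix $e\le u$ with $E\ge M$. We construct auxiliary samples that favor small errors, independently in each stratum.

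Give precinct $p$ the key $be_p+\xi_p$, and let $S_b$ consist of the $n$ precincts with the smallest keys. Let $d$ be the number of positive errors in the stratum. If $d>k$, put $\widetilde S_b=S_b$. If $d\le k$, toss one coin for all $b$. With probability $\varepsilon$ put $\widetilde S_b=S_b$. Otherwise let $\widetilde S_b$, for all $b$, be one simple random sample of size $n$ from the precincts with $e_p\le0$.

Put $Z_{c,b}(S)=\binom{N_c}{n}\mathbb P\{\widetilde S_b=S\}$. Then $Z_b=\prod_cZ_{c,b}$ is the likelihood ratio of the auxiliary design to the actual design.

*Step 1: a lower bound on $Z_b$.* Let $E_c$ be the total error in the stratum. For $n\ge1$, conditioning on the keys in $S$ gives
$$\mathbb P\{S_b=S\}=\mathbb E\exp\Big\{-\sum_{p\in\mathcal N_c\setminus S}(A-be_p)_+\Big\}.\tag{8}$$
Since $(A-be_p)_+\le\max(A,bu_p)-be_p$, a discrepant sample has $Z_{c,b}\ge e^{bE_c}\varepsilon g_c(b)$.

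A clean sample can occur only if $d\le k$. Let $E^-=\sum_{p\in\mathcal N_c}(-e_p)_+$. For such a sample, $(A-be_p)_+\le A+b(-e_p)_+$ and $\mathbb Ee^{-kA}=1/\binom{N_c}n$. So (8) gives $\binom{N_c}n\mathbb P\{S_b=S\}\ge e^{-bE^-}$, which also holds if $n=0$. By the inequality of arithmetic and geometric means, and because $E_c+E^-\le V(d)$,
$$Z_{c,b}\ge(1-\varepsilon)e^{\ell(d)}+\varepsilon e^{-bE^-}\ge e^{(1-\varepsilon)\ell(d)-bE^-}\ge e^{bE_c}G_c.$$
Hence $Z_b\ge e^{bM}\prod_cG_c$ for every sample.

*Step 2: monotonicity.* An *improvement* of a sample replaces one of its precincts $p$ by an unsampled precinct $q$ from the same stratum with $e_q\le e_p$.

Improvements do not decrease $Z_b$. Indeed, if $S'$ is the improved sample, exchanging $\xi_p$ and $\xi_q$ maps the event $\{S_b=S\}$ into $\{S_b=S'\}$. Improvements also preserve the property that all sampled errors are nonpositive.

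If $b<b'$, then $\widetilde S_{b'}$ is obtained from $\widetilde S_b$ by improvements. Indeed, if $p\in S_b\setminus S_{b'}$ and $q\in S_{b'}\setminus S_b$, then the keys of $p$ and $q$ change order between $b$ and $b'$. This forces $e_q<e_p$.

*Step 3: a maximal inequality.* Fix $t>0$ and $b_1<\dots<b_m$. Let $U_j$ be the set of stratified samples with $\max_{i\le j}Z_{b_i}>t$, and let $U_0=\varnothing$. These sets are nested and closed under improvements. So, for $j'>j$, the event $\widetilde S_{b_j}\in U_j$ implies $\widetilde S_{b_{j'}}\in U_{j'-1}$. The events $\{\widetilde S_{b_j}\in U_j\setminus U_{j-1}\}$ are therefore disjoint.

On $U_j\setminus U_{j-1}$ we have $Z_{b_j}>t$. Thus the actual sample lies in $U_m$ with probability at most
$$\frac1t\sum_j\mathbb P\{\widetilde S_{b_j}\in U_j\setminus U_{j-1}\}\le\frac1t.$$
There are finitely many samples, so $\mathbb P\{\sup_bZ_b>t\}\le1/t$. By Step 1, $P_\varepsilon$ is conservative. The values of $\varepsilon$ in (3) sum to 1, so a union bound finishes the proof. ∎

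**A.2. A convex program.** From now on fix a sample that satisfies (A). For $s,y\ge0$, put
$$\psi(s,y)=(s+y)\log(s+y)-s\log s-y\log y.$$
This function is increasing, concave, homogeneous and superadditive.

A table with rows $(s_j,y_j)$ and column totals $(n,k)$ has *cost* $\psi(n,k)-\sum_j\psi(s_j,y_j)$. Equivalently, the cost is the sum over cells of
$$o\log(o/\hat o)-o+\hat o\ \ge\ \frac{(o-\hat o)^2}{2\max(o,\hat o)}.\tag{9}$$
Here $o$ is the entry, and its fitted value $\hat o$ is the row total times the column total divided by the grand total. Merging rows cannot increase the cost.

Interpolate $V$ and $\ell$ linearly. Then $V$ is concave. Also $\ell$ is convex, because $\ell(d+1)-\ell(d)=\log(1+n/(k-d))$ for integer $d$. Assign variables, a cost $J_c$ and a total $T_c$ to each stratum as follows.

- A clean stratum has one variable $d\in[0,k]$, with $J_c=\ell(d)$ and $T_c=V(d)$.
- A discrepant stratum with observed errors $e_1,\dots,e_n$ has variables $y_1,\dots,y_n,d\ge0$ that sum to $k$. Its cost $J_c$ is that of the table with rows $(1,y_1),\dots,(1,y_n),(0,d)$, and $T_c=\sum_i(1+y_i)e_i+V(d)$.

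Let
$$I=\min\Big\{\sum_cJ_c:\ \sum_cT_c\ge M\Big\},$$
with $I=\infty$ if the constraint cannot be met. If $I$ is finite then $I\le N$. By (A), moving mass from any $y_i$ to $d$ does not decrease $T_c$.

We will use repeatedly that at most $m$ nonnegative numbers $x_i$ with sum at most $X$ satisfy
$$\sum_i\log(1+x_i)\le m\log(1+X/m).\tag{10}$$

LEMMA 1. *If $I=\infty$, then $P=0$. Otherwise $L\ge I-K\Delta\log(2+I/\Delta)$, and consequently $I\le2L+K\Delta$.*

PROOF. The largest value $M_0$ of $\sum T_c$ is attained by taking $d=k$ in every stratum. By (A), $\max(A,bu_p)\le bu_p+\max_{q\in S}\xi_q$. Hence $e^{bM_0}\prod_c G_c$ is bounded away from zero as $b\to\infty$. If $M>M_0$, this gives $P=0$.

The case $M=M_0$ follows from the case $M<M_0$ by taking a limit: $L$ is nondecreasing in $M$, and $I$ is left-continuous in $M$ by compactness.

Suppose that $M<M_0$. Multiply the costs of the clean strata by $1-\varepsilon$. The modified program has a minimum $I_\varepsilon\in[(1-\varepsilon)I,I]$. Its constraint is strictly feasible, so there are a minimizer and a multiplier $b\ge0$ with two properties: $b(\sum T_c-M)=0$, and the variables of each stratum minimize its modified cost minus $bT_c$.

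For a clean stratum this gives $G_c=\exp\{(1-\varepsilon)J_c-bT_c\}$, since the piecewise linear objective attains its minimum at an integer. We show that a discrepant stratum satisfies
$$g_c(b)\ge\frac{e^{J_c-bT_c}}{K(1+J_c)}.\tag{11}$$

This is immediate if $k=0$, so let $k>0$. The derivative $\partial_y\psi(1,y)=\log(1+1/y)$ is infinite at zero, so all $y_i$ are positive. Optimality then gives a number $a$ such that $\log(1+1/y_i)=a-be_i$ for every $i$, and such that $d$ maximizes $bV(d)-ad$ on $[0,N_c]$. Thus
$$bV(d)-ad=\sum_{p\in\mathcal N_c}(bu_p-a)_+.$$

In (1), use the inequality $\max(A,bu_p)\le\max(A,a)+(bu_p-a)_+$ and the identity
$$\mathbb Ee^{-k\max(A,a)}=\int_a^\infty ke^{-kx}\,\mathbb P\{A\le x\}\,dx.$$
With $s=1-e^{-(x-a)}$ we have $\mathbb P\{A\le x\}=\prod_i(1+y_is)/(1+y_i)$. Collecting exponents gives
$$g_c(b)\ge\binom{N_c}ne^{-\psi(n,k)}\;e^{J_c-bT_c}\int_0^1k(1-s)^{k-1}\prod_i(1+y_is)\,ds.\tag{12}$$

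Put $f=n/N_c$ and $\sigma^2=nk/N_c\ge1/2$. By Stirling's formula, $\binom{N_c}ne^{-\psi(n,k)}\ge1/(K\sigma)$. Let $Y$ be $d$ plus the sum of those $y_i$ that exceed $2k/n$. We claim that
$$J_c\ge fY/16.$$
The row $(0,d)$ contributes at least $fd$. In a row $(1,y)$ with $y>2k/n$, both cells differ from their fitted values by $f(y-k/n)\ge fy/2$. If $f\ge1/2$, then (9) for the second cell gives at least $fy/16$. If $f<1/2$, then $y>2$, and (9) for the first cell gives at least $fy/12$. This proves the claim.

For $0\le s\le s_0=\sigma/[2k(1+J_c)]\le1/2$, use $\log(1-s)\ge-s-s^2$. Use also $\log(1+y_is)\ge y_is-y_i^2s^2/2$ for the $y_i\le2k/n$, and drop the other factors. This gives
$$\log\Big[(1-s)^{k-1}\prod_i(1+y_is)\Big]\ge-Ys-ks^2-\frac{2k^2s^2}n\ge-\frac8\sigma-\frac14-\frac12\ge-13.$$
The integral in (12) is therefore at least $e^{-13}ks_0$, which proves (11).

Multiplying over strata and using (10) yields
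$$\log\frac\varepsilon{P_\varepsilon}\ge(1-\varepsilon)I-\Delta\log\frac{K(1+I/\Delta)}\varepsilon.$$
Choose $1/\varepsilon$ to be a power of 2 between $2+I/\Delta$ and twice that number. Then $\varepsilon I\le\Delta$, and the first inequality follows. The second holds because $K\Delta\log(2+I/\Delta)$ is at most $I/2$ plus a constant multiple of $\Delta$. ∎

**A.3. A hypergeometric bound.**

LEMMA 2. *Let a table of nonnegative integers have rows $(a_1,a_2)$ and $(a_3,a_4)$, cost $J$ and smallest entry $v$. Draw a simple random sample of size $a_1+a_3$ from $a_1+a_2$ marked and $a_3+a_4$ unmarked items. The number $X$ of marked items drawn satisfies*
$$\mathbb P\{X=a_1\}\ge\frac{e^{-J}}{K\sqrt{1+v}},\qquad\mathbb P\{X\ge a_1\}\ge\frac{e^{-J}}{K\sqrt{1+J}}.$$

PROOF. For all integers $m\ge0$, $m!$ is within constant factors of $(m/e)^m\sqrt{m+1}$. So $\mathbb P\{X=a_1\}$ is within constant factors of $e^{-J}\sqrt Q$, where
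$$Q=\frac{(a_1+a_2+1)(a_1+a_3+1)(a_2+a_4+1)(a_3+a_4+1)}{(1+\sum_i a_i)\prod_i(a_i+1)}.$$
By the symmetry of $Q$ we may suppose that $a_1$ is the largest entry. The first two factors of the numerator have product at least $(a_1+1)(1+\sum_i a_i)/4$. The last two have product at least that of any two of $a_2+1$, $a_3+1$, $a_4+1$. Hence $Q\ge1/[4(1+v)]$, which proves the first bound.

The second bound follows at once if $v\le600(1+J)$. Otherwise put $w=\sqrt{(1+J)v}$. Every entry differs from its fitted value by the same amount $\delta\ge0$. Inequality (9) for the smallest entry gives $\delta^2\le2J(v+\delta)$, so $\delta\le2w$.

Let $T=\lfloor v/(24w)\rfloor\le w$. The fitted values satisfy $\hat a_1\hat a_4=\hat a_2\hat a_3$. Comparing each factor with its fitted value, for $0\le t<T$ we get
$$\frac{\mathbb P\{X=a_1+t+1\}}{\mathbb P\{X=a_1+t\}}=\frac{(a_2-t)(a_3-t)}{(a_1+t+1)(a_4+t+1)}\ge\Big(1-\frac{3w}v\Big)^4\ge1-\frac{12w}v.$$
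So each of the $T+1$ values $a_1,\dots,a_1+T$ has probability at least $\mathbb P\{X=a_1\}/2$. Since $T+1\ge\sqrt{v/(1+J)}/24$, the second bound follows. ∎

**A.4. Proof of Claim 2.** Draw a fresh sample of the same sizes from some error vector. Call it *as good* if, in each stratum, its sorted errors are entrywise at most the observed ones. Call it *identical* if the sorted errors are equal. Put
$$\Gamma(x)=(1+D)\log\left[\gamma\left(2+\frac{x}{1+D}\right)\right].$$

LEMMA 3. *Suppose that $I<\infty$. Each of the following holds for some error vector $e^*\le u$ with total at least $M$:*

(i) $\mathbb P\{\text{as good}\}\ge\exp\{-I-K\Gamma(I)\}$;

(ii) $\mathbb P\{\text{identical}\}\ge\exp\{-I-K\Gamma(I+R)\}$;

(iii) $\mathbb P\{\text{as good}\}\ge\exp\{-I-K(\sqrt{\Delta I}\log N+\Delta\log^2N)\}$.

PROOF. We round a minimizer of the program that defines $I$.

*Clean strata.* With the other variables fixed, the clean strata form a fractional knapsack problem. Within each stratum, successive units of $d$ have nondecreasing cost and nonincreasing value. The greedy solution is therefore optimal, and it leaves at most one $d$ fractional.

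Round that value up. If $d_0$ is its integer part, the added cost is at most $\log(1+n/(k-d_0))\le\log(1+N)$. If $d_0\le k/2$, the added cost is at most $\log(2\gamma)$. Otherwise $I\ge\ell(d_0)\ge nd_0/N_c\ge n/(2\gamma)$, and the added cost is at most $\log(1+2\gamma I)$. In either case it is at most $K\Gamma(I)$.

In each clean stratum, give the $d$ precincts with the largest bounds the error $u_p$, and give the others the error 0. A fresh sample is then clean with probability at least $e^{-\ell(d)}$.

*Discrepant strata, parts (i) and (ii).* Merge the rows that correspond to equal observed errors. This leaves rows $(s_j,Y_j)$ for the distinct errors $z_1<\dots<z_m$, together with the row $(0,d)$. Round each $Y_j$ down and add the remainders to $d$. This does not decrease $T_c$. Nothing needs rounding if $k=0$.

Rounding row $j$ adds the cost
$$\int_{\lfloor Y_j\rfloor}^{Y_j}\log(1+s_j/t)\,dt\le\log\left[K\left(1+\frac{s_j}{\max(Y_j,1)}\right)\right].\tag{13}$$
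Let $\kappa_j$ be the contribution of that row to the cost before rounding. If $Y_j<s_j/(2\gamma)$, the fitted value of its second cell is at least $s_j/\gamma>2Y_j$, and (9) gives $\kappa_j\ge s_j/(8\gamma)$. So in all cases $s_j/\max(Y_j,1)\le8\gamma(1+\kappa_j)$.

Over all strata there are at most $2D$ such rows. By (10), the total cost after rounding, including that of the clean strata, is
$$I'\le I+K\Gamma(I).$$

Give the $d$ precincts with the largest bounds the error $u_p$. For each $j$, give $s_j+\lfloor Y_j\rfloor$ of the other precincts the error $z_j$. Condition (A) ensures that $e^*\le u$.

Regard $(0,d)$ as row $m+1$. For $r=2,\dots,m+1$, form the $2\times2$ table whose first row is the sum of rows $1,\dots,r-1$ and whose second row is row $r$. The costs of these tables add up, by telescoping, to the cost of the stratum. Over all strata there are at most $2D$ of them.

Draw $s_1+\dots+s_r$ precincts at random from the first $r$ rows. Let $\pi_r$ be the chance that, for every $j\le r$, at least $s_1+\dots+s_j$ come from the first $j$ rows. Then $\pi_1=1$. A simple random sample contains a simple random sample of every smaller size, so
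$$\pi_r\ge\mathbb P\{X\ge s_1+\dots+s_{r-1}\}\,\pi_{r-1},$$
where $X$ is the hypergeometric variable of the $r$th table. The event that defines $\pi_{m+1}$ implies that the sample is as good in this stratum. Lemma 2 and (10) now give
$$\mathbb P\{\text{as good}\}\ge e^{-I'}\left[K\left(1+\frac{I'}{1+D}\right)\right]^{-2(1+D)},$$
which proves (i).

For (ii), reorder the rows so that the row for error 0, if there is one, comes first. The chance of drawing exactly $s_j$ precincts from every row $j$ is the product of the point probabilities of the $2\times2$ tables. The smallest entry of the $r$th table is at most $s_r$, and over all strata these numbers sum to at most $R$. The first bound of Lemma 2, together with (10), proves (ii).

*Discrepant strata, part (iii).* We may assume that $k>0$. Sort the errors so that $e_1\le\dots\le e_n$. We may take $y_1\le\dots\le y_n$, since this order maximizes $T_c$ at the same cost. Any further change that does not increase any partial sum $y_1+\dots+y_i$, with the surplus added to $d$, does not decrease $T_c$.

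Let $\kappa(y)$ be the contribution to the cost of a row $(1,y)$. It is convex, and it lies in $[0,N]$ on $[y_1,y_n]$. Given $0<\eta\le1$, divide $[y_1,y_n]$ into at most $K\eta^{-1}\log N$ intervals, on each of which $\kappa+1/n$ varies by a factor of at most $1+\eta$.

Within each interval, replace the first several $y_i$ by its left endpoint, at most one by an intermediate value, and the rest by its right endpoint, keeping their sum fixed. No partial sum increases, and the cost becomes at most $(1+\eta)J_c+\eta$. Now $y_i$ is constant on each of at most $K\eta^{-1}\log N$ blocks of consecutive indices.

Merge each block into a row $(s_j,Y_j)$ and round $Y_j$ down. By (13), this costs at most $K\log N$ per block. Treat the $d$ precincts with the largest bounds as before. Assign $m_j=s_j+\lfloor Y_j\rfloor$ of the other precincts to block $j$, and number them. Give the $i$th observed error of the block to the positions $t$ with
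$$(i-1)m_j/s_j<t\le im_j/s_j.$$
Again no partial sum increases, so $T_c$ does not decrease.

By the point probabilities in Lemma 2, a fresh sample has exactly $s_j$ precincts in every block with probability at least $e^{-\text{cost}}$ times a factor $N^{-K}$ for each block. Condition on this event. The patterns of sampled positions are then uniform and independent across blocks.

Every pattern in block $j$ has a cyclic shift with at least $ts_j/m_j$ sampled positions among the first $t$, for all $t$. To find it, start just after a minimum of the centered partial sums; this is the cycle lemma [Dvoretzky and Motzkin (1947)]. So a uniform pattern has this property with probability at least $1/m_j$. Taking $t=\lfloor im_j/s_j\rfloor$ shows that at least $i$ of the first $t$ positions are sampled. Hence the sample is as good.

Altogether,
$$-\log\mathbb P\{\text{as good}\}\le(1+\eta)I+K\Delta\eta^{-1}\log^2N.$$
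Taking $\eta=\min\{1,\sqrt{\Delta/I}\,\log N\}$ proves (iii). ∎

Now let $P'$ be monotone and conservative, with observed value $p'$. Every sample that is as good has $P'\le p'$. So for each error vector in Lemma 3,
$$p'\ge\mathbb P\{P'\le p'\}\ge\mathbb P\{\text{as good}\}.$$

Since $P>0$, Lemma 1 gives $I<\infty$. The function $x\log(2+I/x)$ is increasing in $x$ and $\Delta\le1+D$, so Lemma 1 also gives
$$I\le L+K\Gamma(I),\qquad\Gamma(I)\le K\Gamma(L),\qquad\Gamma(I+R)\le K\Gamma(L+R).\tag{14}$$
Part (i) of Lemma 3 now yields (5). Part (iii) yields (6), because $I\le2L+K\Delta$ and, as $I\le N$, also $I\le L+K\Delta\log N$. ∎

**A.5. Proof of Claim 3.** Take $M$ strata of two precincts each, with all bounds equal to 1. Sample one precinct from each stratum.

Consider the null error vector with errors 0 and 1 in every stratum. Its $2^M$ samples are equally likely, and $\binom MD$ of them contain exactly $D$ nonzero errors. Because $\widetilde P$ is conservative, one of these samples, $x$, has $\widetilde P\ge\binom MD2^{-M}$.

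Let $P'=2^{-(M-2D)}$ on samples that are as good as $x$, and $P'=1$ on all others. This function is monotone. To see that it is conservative, suppose that $E\ge M$. The strata that are clean in $x$ then hold total error at least $M-2D$. If one of them has two positive errors, no sample is as good as $x$. Otherwise at least $M-2D$ of them have exactly one positive error, and the sample must miss all those errors. That has probability at most $2^{-(M-2D)}$.

Put $r=M/(4D)\ge2$. At $x$ we have
$$\widetilde P/P'\ge\binom MD4^{-D}\ge r^D,\qquad\gamma\left(2+\frac{\log(1/\widetilde P)}{1+D}\right)\le2(2+4r)\le r^5.$$
Since $D\ge(1+D)/2$, the claim follows. ∎

**A.6. Proof of Claim 4.** For each fixed $\mathbf n$, the initial segments of the random orders form a stratified random sample. Claim 1 and a union bound over $\mathbf n$ prove the first assertion.

For the second, let $x$ denote the sorted lists of errors when the competitor stops, and let $\mathbf n$ be their lengths. Let $h_e(x)$ be the chance, under the error vector $e$, that a stratified sample of the fixed sizes $\mathbf n$ produces $x$.

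The probability of any history that ends with $x$ is $h_e(x)$ times a factor that depends only on the history and on the competitor's rule. Summing over histories gives
$$\mathbb P_e\{\text{confirm with }x\}=\Omega(x)h_e(x),$$
where $\Omega$ does not depend on $e$.

Suppose that $x$ arises from a sample that satisfies (A) and (7). By Lemma 3(ii) and (14), some null error vector $e^*$ has
$$h_{e^*}(x)\ge P/\Psi>\frac{\alpha'}{\delta\beta(\mathbf n)}.$$
The competitor's guarantee gives $\Omega(x)h_{e^*}(x)\le\alpha'$, so $\Omega(x)\le\delta\beta(\mathbf n)$. For each $\mathbf n$, the probabilities $h_e(x)$ sum to 1. The chance of confirming with any such $x$ is therefore at most $\delta\sum_{\mathbf n}\beta(\mathbf n)\le\delta$. ∎
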